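# Rank Vectors and Flip Budgets for Dominance Queries in Acyclic CP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional preference network (CP-net) describes preferences by local tables, and a dominance query asks whether these tables force one outcome to be preferred to another. Laing, Thwaites and Gosling proved that dominance in an acyclic CP-net implies a lower bound on the difference of two outcome ranks. We show that their inequality is a weighted sum of one inequality per variable, each of which holds separately. These imply every inequality of the same form that uses only preference positions and is valid for all tables. The strongest sound test of any form that reads the same data as theirs takes linear time if every variable has at least three values, and is NP-hard to evaluate for binary nets.

We then use the whole tables to obtain flip budgets, which take polynomial time to compute when the indegree is bounded. On binary nets, budgets reject every query that any sound test based on local message passing can reject. There are queries that budgets reject at once, but on which pruning with all additive ranks leaves exponentially many outcomes. Finally, we construct polynomial-time ranks for every consistent acyclic CP-net with indifference and incomparability in its tables, although additive ranks need not exist for such nets.

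**Keywords:** CP-Nets, Dominance Testing, Outcome Ranks, Pruning

## 1 Introduction

Conditional preference networks (CP-nets) are a compact model of preferences over combinations of discrete choices (Boutilier et al., 2004). They are built from statements such as "on a night train I would rather have a cabin than a seat, other things being equal". A system that recommends or configures products from such statements needs to compare complete outcomes. One outcome dominates another if it can be reached from the other by improving one variable at a time. Deciding this is NP-hard even for binary acyclic nets (Boutilier et al., 2004), and PSPACE-complete when cycles are allowed (Goldsmith et al., 2008). Search methods therefore use necessary conditions for dominance to discard outcomes early.

Laing, Thwaites and Gosling (2019) gave such a condition for all acyclic CP-nets. They assign a rank to each outcome and prove that dominance forces the rank to rise by at least an explicit amount. In their experiments, this pruned more effectively than the penalty function of Li et al. (2011) and the suffix fixing of Boutilier et al. (2004). In this paper, we strengthen the conclusion of their theorem and, separately, weaken its hypothesis.

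We first replace the rank by a vector with one coordinate per variable. The rise in a coordinate bounds the number of times that its variable can change, and the inequalities of Laing et al. and Li et al. are two weighted sums of these bounds. On every acyclic structure, there are tables for which the vector characterises dominance. Consequently, no function of preference positions gives a stronger inequality of this form that is valid for all tables. We also consider arbitrary tests that read only what the test of Laing et al. reads. We give the strongest one explicitly for nets with no binary variables, and show that evaluating it is NP-hard for binary nets.

We next use the other rows of the tables to reduce each bound to a *flip budget*. For fixed indegree, budgets take polynomial time on all acyclic nets, and linearly many arithmetic operations on binary nets. On binary nets, no sound test that passes messages between unnamed neighbouring variables can reject more, whatever the size of its messages or the number of rounds.

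Laing et al. also allow indifference, provided that every row compares all values and that indifferent changes to a parent leave its children's preferences unchanged. For acyclic nets, we replace both assumptions by consistency, which is necessary for any rank to exist. Our vectors for these nets are equal exactly when the outcomes are indifferent.

Several earlier ideas underlie this work. Additive scores for CP-nets were studied by Boutilier et al. (2001) and Domshlak et al. (2003). Their relation to counts of changes parallels that between potentials and operator counts in planning (Pommerening et al., 2015). The closest precedent for budgets is the algorithm of Brafman and Domshlak (2003), which passes maximal numbers of changes down a binary polytree; see also Giménez and Jonsson (2009). There the counts are at most the number of variables. We use the same idea on arbitrary acyclic, multivalued nets, where the counts can be exponential. Bigot et al. (2013) use such counts on binary trees, and decide whether an incomplete tree net can be completed so that a query is true. Our question in §3.2 is a completion problem of this kind on arbitrary acyclic structures.

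We fix notation in §2 and introduce rank vectors and budgets in §3. Algorithms for budgets are given in §4. In §5, we apply budgets to pruning and prove their optimality, and in §6 we separate them from earlier methods. Indifference is treated in §7, and §8 discusses what remains open.

## 2 Preliminaries

In this section, we recall CP-nets and state the result that we improve.

### 2.1 CP-Nets

**Definition 1: CP-Net** (Boutilier et al., 2004). A *CP-net* $N$ consists of a set $V$ of $n$ variables, a directed graph on $V$ called its *structure*, and a table $\mathrm{CPT}(X)$ for each $X\in V$. The variable $X$ has $n_X\ge2$ possible values. For each assignment to its parents $\mathrm{Pa}(X)$, its table has a *row*, which is a strict total order on these values.

All structures in this paper are acyclic, and all tables are listed in full. More general rows appear only in §7. We write $\mathrm{Ch}(X)$ and $\mathrm{Anc}(X)$ for the children and proper ancestors of $X$, and call $F_X=\{X\}\cup\mathrm{Pa}(X)$ its *family*. The input size is $|N|$, the number of arcs is $e$, and $k\ge1$ bounds the indegree. A net is *binary* if all domains are $\{0,1\}$. It is a *polytree* if its structure has no cycle when directions are ignored.

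An *outcome* assigns a value to every variable, and $\Omega$ is the set of outcomes. An *improving flip* changes one variable to a value that is better in its current row.

**Definition 2: Dominance Query.** For distinct outcomes $o'$ and $o$, the *query* from $o'$ to $o$ asks whether an improving flipping sequence (IFS) leads from $o'$ to $o$. If so, the query is *true*, and we write $N\vDash o\succ o'$.

For a given query, $D$ is the set of variables on which the outcomes differ. We put $\delta_X=1$ for $X\in D$ and $\delta_X=0$ otherwise. A test is *sound* if it rejects no true query.

### 2.2 Rank Tests

The *height* $q_X(o)$ is the number of values below $o[X]$ in the row selected by $o$. Let $d_X$ count the directed paths of positive length that start at $X$. The rank of Laing et al. can be written as

$$r(o)=\sum_X\alpha_X\,(q_X(o)+1),\qquad \alpha_X=\frac{d_X+1}{n_X}\prod_{A\in\mathrm{Anc}(X)}\frac1{n_A}.$$

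Put $L(X)=\alpha_X-\sum_{Y\in\mathrm{Ch}(X)}(n_Y-1)\alpha_Y$. Their Theorem 1, Lemma 2 and Corollary 3 show that $L(X)>0$ and

$$N\vDash o\succ o'\ \Longrightarrow\ r(o)-r(o')\ge\sum_{X\in D}L(X).\tag{1}$$

Penalty pruning is the same test with weights chosen so that every $L(X)$ equals 1. Both are instances of the following notion.

**Definition 3: Additive Rank.** A function $R(o)=\sum_X\phi_X(o[F_X])$ is an *additive rank* with *gaps* $\ell_X\ge0$ if every improving flip of $X$ raises $R$ by at least $\ell_X$. Its test accepts when $R(o)-R(o')\ge\sum_{X\in D}\ell_X$.

We also refer to two methods of Boutilier et al. (2004). *Suffix fixing* forbids flips in a final segment of a topological order on which the current outcome agrees with $o$. *Forward pruning* visits the variables in topological order. At $X$, it forms the graph of improving changes offered by rows whose parent values have survived. It deletes the values that lie on no walk from $o'[X]$ to $o[X]$, and rejects if there is no such walk.

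## 3 Rank Vectors and Flip Budgets

In this section, we strengthen (1), first using heights and then using the whole tables.

### 3.1 Rank Vectors

**Definition 4: Rank Vector.** The *rank vector* $\rho(o)$ is defined in topological order by

$$\rho_X(o)=q_X(o)+(n_X-1)\sum_{P\in\mathrm{Pa}(X)}\rho_P(o).$$

For a query, put $\Delta_X=\rho_X(o)-\rho_X(o')$. The *vector test* accepts when $\Delta_X\ge\delta_X$ for every $X$.

The recursion comes from the following count.

**Lemma 1.** Fix a sequence of assignments to $\mathrm{Pa}(X)$, from $o'[\mathrm{Pa}(X)]$ to $o[\mathrm{Pa}(X)]$, along which the row of $X$ changes $s$ times. Put

$$m=(n_X-1)s+q_X(o)-q_X(o').$$

Any insertion of improving flips that takes $X$ from $o'[X]$ to $o[X]$ uses at most $m$ flips. If every change reverses the row and $m\ge0$, then some insertion uses exactly $m$ flips, each raising the height by one.

**Proof:** A flip raises the height by at least one, and a change of row lowers it by at most $n_X-1$. This gives the bound.

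If $s=0$, climb directly to height $q_X(o)$, one position at a time. Otherwise, climb to the top before each reversal, and to height $q_X(o)$ after the last. This takes $(n_X-1-q_X(o'))+(s-1)(n_X-1)+q_X(o)=m$ flips. ∎

**Theorem 1.** Let $N$ be an acyclic CP-net.

(a) Every IFS from $o'$ to $o$ flips each $X$ at most $\Delta_X$ times. In particular,
$$N\vDash o\succ o'\ \Longrightarrow\ \Delta_X\ge\delta_X\quad\text{for every }X.\tag{2}$$

(b) For all outcomes, $r(o)-r(o')=\sum_XL(X)\Delta_X$.

(c) Given the heights, $\rho(o)$ can be computed with $O(n+e)$ arithmetic operations on integers smaller than $|\Omega|$.

The proofs of all theorems are in Appendix A.

Thus (1) is the sum of the inequalities (2) with weights $L(X)$, and the penalty inequality is their unweighted sum. Applying (a) to a single flip shows that $\rho_X$ is itself an additive rank, with gap 1 at $X$ and 0 elsewhere.

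**Example 1.** Take binary variables $X_1,\dots,X_6$ with the following preferred values. The parents of a variable are those appearing in its entry.

| Variable | $X_1$ | $X_2$ | $X_3$ | $X_4$ | $X_5$ | $X_6$ |
|---|---|---|---|---|---|---|
| Prefers | $1$ | $1$ | $1-X_1$ | $X_2$ | $X_3X_4$ | $X_5$ |
| $L$ | $5/4$ | $5/4$ | $11/16$ | $11/16$ | $3/64$ | $1/64$ |

The query from $000000$ to $100100$ has $\Delta=(1,0,2,-1,1,1)$. It satisfies the inequality in (1), since $2\ge31/16$, and the penalty inequality, since $4\ge2$. The vector test rejects it at $X_4$.

### 3.2 The Strongest Tests Based on Heights

On every structure, there are tables for which (2) becomes an equivalence.

**Theorem 2.** For every acyclic structure and choice of domain sizes, there is a CP-net $N^*$ with the following property. Whenever all $\Delta_X\ge0$, some IFS from $o'$ to $o$ flips every $X$ exactly $\Delta_X$ times.

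**Corollary 1.** Fix an acyclic structure and domain sizes. Let $R$ be any function of the heights, not necessarily additive. Suppose that, for all tables, every improving flip of $X$ raises $R$ by at least $\ell_X\ge0$. Then every query accepted by the vector test satisfies $R(o)-R(o')\ge\sum_{X\in D}\ell_X$.

**Proof:** Choosing values in topological order, we find two outcomes of $N^*$ with the same heights as $o'$ and $o$. They have the same values of $\rho$ and $R$. The IFS in Theorem 2 gives $R(o)-R(o')\ge\sum_X\ell_X\Delta_X\ge\sum_{X\in D}\ell_X$. ∎

A test could use $D$ in other ways than through a sum of gaps. We now allow this.

**Definition 5: Profile.** The *profile* of a query consists of the structure, the domain sizes, the heights at both outcomes, and $D$. It is *realisable* if it is also the profile of a true query in some CP-net.

Inequality (1) reads only the profile. The strongest sound test with this restriction accepts exactly the realisable profiles.

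For nets without binary variables, define the *profile test* as follows. It computes numbers $\mu_X\in\{0,1,2,3\}$ in topological order. At $X$, put

$$a=n_X-1-q_X(o'),\qquad b=q_X(o),\qquad c=\sum_{P\in\mathrm{Pa}(X)}\mu_P,$$

and read $m$ from the table below.

| Case | $X\in D$ | $X\notin D$ |
|---|---|---|
| $c=0$ | $q_X(o)-q_X(o')$ | $0$ |
| $c=1$ | $a+b$ | $a+b$ if $ab>0$, and $0$ otherwise |
| $c=2$ and $a=b=0$ | $n_X-1$ | $0$ |
| All other cases | $3$ | $3$ |

Reject if $X\in D$ and $m\le0$. Otherwise, set $\mu_X=\min(m,3)$ and continue.

**Theorem 3.**

(a) For acyclic nets in which every variable has at least three values, the profile test accepts a query exactly when its profile is realisable. Given the profile, it takes $O(n+e)$ steps.

(b) For binary acyclic nets of indegree at most three, deciding whether the profile of a query is realisable is NP-hard.

### 3.3 Flip Budgets

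A test based on heights must allow for every possible content of the unread rows. Reading those rows gives smaller bounds.

A *local walk* of $X$ is a sequence of assignments to $F_X$, from $o'[F_X]$ to $o[F_X]$, that changes one variable at each step. Steps of $X$ must be improving. Steps of its parents need not be.

**Definition 6: Flip Budget.** We define a *budget* $B_X$ and a set of values $U_X$ in topological order. A local walk of $X$ is *admissible* if each parent $P$ stays in $U_P$ and changes at most $B_P$ times. If there is no admissible walk, the query *fails* the budget test. Otherwise, $B_X$ is the largest number of steps of $X$ in an admissible walk, and $U_X$ is the set of values that $X$ takes in admissible walks. The query *passes* if every variable receives a budget.

The maximum is finite by Lemma 1. For a binary parent, the restriction to $U_P$ is redundant, since $U_P$ contains both values whenever $B_P\ge1$.

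Budgets also improve on ranks that are fitted to the tables. Call an additive rank *certified* if there are numbers $\gamma_X$ and $\lambda_{P,X}\ge0$ such that:

- an improving step of $X$ raises $\phi_X$ by at least $\gamma_X$;
- a step of a parent $P$ lowers $\phi_X$ by at most $\lambda_{P,X}$;
- $\gamma_X-\sum_{Y\in\mathrm{Ch}(X)}\lambda_{X,Y}\ge\ell_X$.

This is the reasoning by which Laing et al. prove (1). Boutilier et al. (2001) use a similar condition.

**Theorem 4.** Let $N$ be an acyclic CP-net.

(a) Every true query passes the budget test, and every IFS for it flips each $X$ at most $B_X$ times.

(b) If a query passes, then $\delta_X\le B_X\le\Delta_X$ for every $X$. Forward pruning accepts it, as does the profile test when no variable is binary. Moreover, every certified additive rank satisfies
$$R(o)-R(o')\ge\sum_X\ell_XB_X\ge\sum_{X\in D}\ell_X.\tag{3}$$

(c) Suppose that $N$ is binary and any two families share at most one variable. Then a passing query satisfies (3) for every additive rank.

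The condition on families in (c) holds whenever the undirected structure has no cycle of length three or four.

**Example 2.** In Example 1, the query from $000000$ to $110001$ has $\Delta=(1,1,2,0,2,1)$, so the vector test accepts it. The first four budgets are $1,1,2,0$. Since $X_4$ is held at 0, the two flips of $X_3$ never change the row of $X_5$. Hence $B_{X_5}=0$, and the query fails at $X_6$.

## 4 Budget Calculation Algorithms

In this section, we compute budgets without listing the walks that attain them. Those walks can be exponentially long. For example, let each binary $X_i$ have parents $X_{i-1}$ and $X_{i-2}$, and let every height rise from 0 to 1. In the net of Theorem 2, the budgets then satisfy $B_{X_i}=1+B_{X_{i-1}}+B_{X_{i-2}}$.

For binary nets, call a parent step *sensitive* if it changes the row of $X$. A sensitive step can be undone and repeated, so a short walk can stand for a much longer one.

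Consider walks of the parents that start at $o'[\mathrm{Pa}(X)]$, make $c_P$ steps of each parent $P$, and have $S$ as the set of parents that make a sensitive step. Let $M(c,S)$ be the largest number of sensitive steps in such a walk, or $-\infty$ if there is none.

---

**Algorithm 1: Binary Budget Algorithm**

**Input:** a binary acyclic CP-net and a query.

For each $X$ in topological order:

1. Put $j=|\mathrm{Pa}(X)|$ and $T=(j+1)2^j$.
2. Compute $M(c,S)$ for all $c\in\{0,\dots,T\}^{\mathrm{Pa}(X)}$ and $S\subseteq\mathrm{Pa}(X)$.
3. Let $s^*$ be the maximum of $M(c,S)+\sum_{P\in S}(B_P-c_P)$ over those pairs for which $B_P-c_P$ is even and nonnegative for every parent $P$.
4. Set $B_X=s^*+q_X(o)-q_X(o')$. If this is negative, return *fail*.

Return *pass*.

---

For multivalued nets, we use a known description of the letter counts of the words accepted by a finite automaton.

**Theorem 5.** On acyclic CP-nets of indegree at most $k$, the budget test can be carried out in time $|N|^{O(k^2)}$. On binary nets, Algorithm 1 carries it out with $2^{O(k^2)}n$ arithmetic operations on integers of $O(n)$ bits.

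The time is polynomial for fixed indegree, whatever the domain sizes. It is always quasi-polynomial, because a variable with $k$ parents has at least $2^k$ rows.

## 5 Budget Pruning for Dominance Queries

We use the same search as Laing et al. Starting from $o'$, we repeatedly select an outcome in the search tree and add those of its improving flips that are not already present. We stop on reaching $o$ or on running out of outcomes. *Budget pruning* discards a new outcome $o^*\ne o$ if the query from $o^*$ to $o$ fails the budget test.

By Theorem 4(a), this discards no outcome of an IFS to $o$, so the search remains complete. By Theorem 4(b), it discards every outcome that rank pruning or penalty pruning would discard. On binary polytrees, it retains only outcomes that lead to $o$. This last fact is essentially due to Brafman and Domshlak (2003), and we prove the form that we need in Appendix A.

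**Lemma 2.** On a binary polytree, every query that passes the budget test is true.

We now ask whether more could be pruned on other structures by sending richer information along the arcs, or by sending it in both directions.

**Definition 7: Propagation Test.** A *propagation test* labels the variables in rounds $0,1,2,\dots$. The initial label of $X$ is a function of $\mathrm{CPT}(X)$, $o'[F_X]$ and $o[F_X]$. Each later label is a function of:

- the previous label of $X$;
- the ordered list of its parents' previous labels;
- the multiset of its children's previous labels, each paired with the place of $X$ in that child's list of parents.

The same functions are used for all variables and all nets, and they do not see the names of variables. The test rejects if the label *reject* ever appears.

There is no limit on the labels, the computation or the number of rounds. Forward pruning, the vector test and the budget test are all propagation tests.

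**Theorem 6.** On binary acyclic CP-nets, the budget test is the strongest sound propagation test. That is, every query rejected by a sound propagation test fails the budget test.

**Remark 1.** The budget test is not exact in general. Let $X$ prefer 1, let $Y$ prefer the value of $X$, and let $Z$ prefer 1 only when $(X,Y)=(0,1)$. The query from $000$ to $111$ passes, with all budgets equal to 1. It is false, because $Y$ cannot flip before $X$. By Theorem 6, no sound propagation test detects this.

## 6 Comparison of Pruning Measures

Examples 1 and 2 show that the vector test is strictly stronger than (1), and that the budget test is strictly stronger again. We now show that the second improvement cannot be recovered by choosing better additive ranks, even separately for each outcome in the search.

**Theorem 7.** For every $n\ge6$, there is a connected binary acyclic CP-net with $n$ variables and indegree at most two, and a query on it, with the following properties.

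(a) The query fails the budget test, so no search is needed.

(b) If the search uses suffix fixing, forward pruning and the tests of all additive ranks together, it traverses at least $2^{n-6}$ outcomes.

## 7 CP-Nets with Indifference

In this section, a row may be any preorder, so two values may be tied or incomparable. A flip is *strict* if it leads to a better value and *indifferent* if it leads to a tied one. We write $N\vDash o\succ o'$ if a sequence of such flips, at least one of them strict, leads from $o'$ to $o$. We write $N\vDash o\sim o'$ if a possibly empty sequence of indifferent flips does so. The net is *consistent* if $N\vDash o\succ o$ holds for no $o$.

Theorem 2 of Laing et al. gives an additive function that rises along strict flips and is constant along indifferent ones. It assumes that rows have no incomparable values, and that indifferent flips do not change the rows of children. Without these assumptions, a consistent net may have no such function.

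**Example 3.** Take binary variables $A,P,Q,X$, where $A$ is the parent of $P$ and $Q$, and these are the parents of $X$. The values of $P$ are tied when $A=0$, and those of $Q$ are tied when $A=1$. The variable $X$ prefers 1 when $P=Q=1$ and prefers 0 when $P=Q=0$. In every other row, including that of $A$, the values are incomparable.

Along any sequence, $A$ is constant, and hence so is one of $P$ and $Q$. Thus $X$ can move in only one direction, and the net is consistent.

For a sum of family terms, the effect of changing $X$ from 0 to 1 is a function $g(P,Q)$. The ties at $A=0$ force $g$ to be independent of $P$, and those at $A=1$ force it to be independent of $Q$. This contradicts the requirement that $g(1,1)>0>g(0,0)$.

We obtain a rank by merging all the rows between which the parents can move freely.

**Definition 8: Generalised Rank Vector.** Given $o$, take the variables in topological order. Let $G_X(o)$ be the directed graph on the values of $X$ containing every flip allowed by a row with parent assignment in $\prod_{P\in\mathrm{Pa}(X)}C_P(o)$. Let $C_X(o)$ be its strongly connected component containing $o[X]$.

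Number the components consecutively from 0 so that no arc leads to a lower number, using a fixed polynomial-time rule that depends only on the graph. Let $h_X(o)$ be the number of $C_X(o)$, and put

$$\rho^*_X(o)=h_X(o)+(n_X-1)\sum_{A\in\mathrm{Anc}(X)}\rho^*_A(o).$$

**Theorem 8.** Let $N$ be a consistent acyclic CP-net whose rows are preorders. Then $\rho^*(o)$ can be computed in time polynomial in $|N|$, and the following hold.

(a) If $N\vDash o\succ o'$, then $\rho^*_X(o)\ge\rho^*_X(o')$ for every $X$, with strict inequality for some $X$.

(b) $N\vDash o\sim o'$ if and only if $\rho^*(o)=\rho^*(o')$.

The sum of the coordinates therefore has both properties in Theorem 2 of Laing et al. No inconsistent net admits a function with those properties. Laing et al. also note that equality of their ranks does not identify indifference. Comparing the vectors $\rho^*$ lexicographically gives an ordering that respects all entailed preferences and ties exactly the indifferent outcomes.

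## 8 Discussion

We have split the rank inequality for acyclic CP-nets into one inequality per variable, and then sharpened these by reading the tables. The resulting numbers have a direct meaning as bounds on how often each variable can change. We have also shown that efficiently computable ranks exist for all consistent acyclic nets with preorder rows.

Each optimality result concerns a specified class of tests. Corollary 1 covers inequalities based on heights, for all domain sizes. Theorem 3(a) covers all tests based on profiles, when no variable is binary. Theorem 6 covers all propagation tests, on binary nets. We make no corresponding claim for multivalued budgets, since the number of flips of a multivalued variable does not determine the values through which it passes.

We have not run experiments. Rank vectors need only $O(n+e)$ operations, but budgets cost more as the indegree grows, so it remains to be seen how often they should be recomputed in a practical search. Remark 1 suggests another direction, which is to supplement budgets with constraints on the order of flips around undirected cycles.

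## Appendix A. Proofs

**Proof of Theorem 1.** Let $m_X$ be the number of flips of $X$ in an IFS. Its row changes at most $\sum_{P\in\mathrm{Pa}(X)}m_P$ times. Lemma 1 and induction in topological order give

$$m_X\le(n_X-1)\sum_{P\in\mathrm{Pa}(X)}\Delta_P+q_X(o)-q_X(o')=\Delta_X.$$

Since $m_X\ge\delta_X$, this proves (a).

For (b), substitute $q_X=\rho_X-(n_X-1)\sum_{P\in\mathrm{Pa}(X)}\rho_P$ into $r$. The coefficient of $\rho_X$ is then $L(X)$.

For (c), the recursion uses each arc once. Let $S_i$ be the sum of the first $i$ coordinates in a topological order $X_1,\dots,X_n$. Then $\rho_{X_i}\le(n_{X_i}-1)(1+S_{i-1})$, so $1+S_i\le n_{X_i}(1+S_{i-1})$. Hence $S_n<|\Omega|$. ∎

**Proof of Theorem 2.** The construction is modelled on the reflected Gray code. Give $X$ the values $0,\dots,n_X-1$. Let it prefer larger values when the sum of its parents' values is even, and smaller values otherwise.

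We build the IFS by adding variables in topological order, with every flip changing a value by one. When $X$ is added, its parents make $s=\sum_{P\in\mathrm{Pa}(X)}\Delta_P$ flips, each of which reverses its row. The number $m$ in Lemma 1 is therefore $\Delta_X\ge0$, and we insert that many flips of $X$. Earlier flips remain improving, since no earlier variable has $X$ as a parent. ∎

**Proof of Theorem 3(a).** Note that $\mu_P=0$ implies $P\notin D$, and that $\mu_P=1$ implies $P\in D$.

*Realisable profiles are accepted.* Fix an IFS for a query with the given profile. We show by induction that the test does not reject at $X$, and that $X$ flips at most $\mu_X$ times whenever $\mu_X<3$. A variable in $D$ flips at least once. It is therefore enough to bound the flips of $X$ by $m$ in the first three cases of the table. In those cases, the parents flip at most $c$ times in total.

Under a single row, $X$ flips at most $n_X-1$ times and cannot return to a value that it has left. We use this in each case.

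- If $c=0$, the row is constant, and Lemma 1 gives the bound.
- If $c=1$, there is exactly one parent flip. The variable $X$ flips at most $a$ times before it and at most $b$ times after it. If $ab=0$, all its flips occur under one row.
- If $c=2$ and $a=b=0$, then $X$ cannot flip before the first parent flip or after the last. Again, all its flips occur under one row.

*Accepted profiles are realisable.* We keep the two outcomes, and choose tables and an IFS in topological order. Call a value of $X$ *fresh* if it differs from both $x'=o'[X]$ and $x=o[X]$. We maintain that $X$ flips exactly $\mu_X$ times if $\mu_X<3$, and at least three times otherwise. We also maintain that $X$ visits a fresh value if $\mu_X\ge2$.

Let $u_0,\dots,u_t$ be the successive parent assignments of $X$, with consecutive terms distinct. Then $t=c$ if $c\le2$, and $t\ge3$ otherwise. Call $u_i$ *fresh* if it differs from $u_0$ and $u_t$. If $c\ge2$, a fresh assignment occurs. Indeed, either a parent visits a fresh value, or at least two parents flip, each only once, and $u_1$ is fresh.

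To preserve the profile, row $u_0$ must have $a$ values above $x'$, and row $u_t$ must have $b$ values below $x$. If $u_0=u_t$, we keep this row from the given net. Otherwise, these two rows can be chosen independently. Rows at fresh assignments are unrestricted, and rows that we do not mention are left unchanged.

To *sweep* from $v$ to $v'\ne v$ at a fresh assignment means to put $v$ at the bottom of its row and $v'$ at the top, and to flip through all the values. This takes $n_X-1\ge2$ flips.

If $m=0$, leave $X$ fixed. The remaining cases are as follows.

1. **$c=0$.** Climb from $x'$ to $x$ one position at a time. Any intermediate value is fresh.

2. **$c=1$.** Put $y=x'$ if $a=0$, put $y=x$ if $b=0$, and otherwise let $y$ be fresh. Place $y$ at the top of row $u_0$ and the bottom of row $u_1$. This respects the prescribed heights, because $m>0$ and $ab=0$ imply $x\ne x'$. Climb from $x'$ to $y$ and then to $x$, making $a+b$ flips. If $a+b\ge2$, an intermediate value is fresh.

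3. **$c\ge2$ and $a+b>0$.** We can arrange that a fresh value $y$ lies above $x'$ in row $u_0$ or below $x$ in row $u_t$. This is immediate if $u_0\ne u_t$. If $u_0=u_t$ and there were no such value, all fresh values would lie above $x$ and below $x'$, giving $a=b=0$. If $y$ lies above $x'$, flip to $y$ at $u_0$ and sweep to $x$ at a fresh assignment. Otherwise, sweep to $y$ and flip to $x$ at $u_t$.

4. **$c=2$ and $a=b=0$.** Here $x\ne x'$, since $m>0$. Sweep from $x'$ to $x$ at $u_1$.

5. **$c\ge3$ and $a=b=0$.** Choose a fresh value $y$. If two different fresh assignments occur, sweep to $y$ at the earlier one and to $x$ at the later one. Suppose instead that $f$ is the only fresh assignment.

   If $u_0=u_t$, then $x'$ is the top and $x$ the bottom of that row, and the sequence begins $u_0,f,u_0,f$. Sweep from $x'$ to $x$ at $f$, return to $x'$ at $u_0$, and sweep again.

   If $u_0\ne u_t$, then $t\ge3$ implies that $u_0$ occurs after an occurrence of $f$, or that $u_t$ occurs before one. In the first case, put $y$ at the bottom of row $u_0$, sweep to $y$ at $f$, and then flip to $x$ at $u_0$. In the second, put $y$ at the top of row $u_t$, flip to $y$ there, and then sweep to $x$ at $f$.

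Each case maintains the two conditions, and the final net has a true query with the given profile. ∎

**Proof of Theorem 3(b).** In the Betweenness problem, we are given triples of distinct elements, each with a designated member. We must decide whether some linear order puts every designated member in the middle of its triple. This is NP-complete (Opatrny, 1979). Each requirement is equivalent to two requirements of the form "$z$ is not the middle one of $x,y,z$".

Create a parentless variable for each element, preferring 1 and ending at 1. For each requirement of the latter form, add the following five variables, where $\oplus$ is addition modulo 2. All variables start at 0.

| Variable | Prefers | Final value | Change in height |
|---|---|---|---|
| $J$ | $x\oplus y\oplus z$ | 0 | $1\to0$ |
| $K$ | $1\oplus x\oplus y$ | 1 | $0\to1$ |
| $C$ | 1 exactly when $(J,K)=(1,v)$ | 1 | $1\to0$ |
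| $E$ | $C$ | 0 | $1\to0$ |
| $E'$ | $E$ | 1 | $1\to0$ |

The profile does not depend on the constants $v\in\{0,1\}$, so the reduction may set them all to 0.

Suppose that some true query has this profile, and rename values so that it starts at zero. Each element variable flips exactly once, which orders the elements. Since $E'$ flips, Lemma 1 shows in turn that $E$ flips at least twice, that $C$ flips at least three times, and that the row of $C$ changes at least four times. It also shows that $J$ flips at most twice.

The profile forces $C$ to prefer 0 at both $(J,K)=(0,0)$ and $(0,1)$. Hence $J$ flips twice, and $K$ flips at least twice in between. Between two of those flips of $K$, either $x$ or $y$ flips. The heights of $J$ force one of $x,y,z$ to flip before its first flip, and another after its last. Thus the middle element is $x$ or $y$, as required.

Conversely, flip the element variables in an order satisfying all the requirements. For a given requirement, let $w\in\{x,y\}$ be the middle element. Flip $K$ once before, once between and once after the flips of $x$ and $y$, placing two of these flips immediately on either side of that of $w$. Place the two flips of $J$ immediately outside these two.

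Choose $v$ to be the value of $K$ when $J$ first flips. The preferred value of $C$ then runs through $0,1,0,1,0$, so $C$ can flip three times. Let $E$ follow its first two flips, and flip $E'$ while $E=1$. Different requirements share only element variables, so all these insertions can be made together. The profile is therefore realisable. ∎

**Proof of Theorem 4.** For (a), restrict an IFS to $F_X$ and omit consecutive repetitions. By induction in topological order, the result is an admissible local walk. Hence $X$ stays in $U_X$ and flips at most $B_X$ times.

For (b), every local walk has at least $\delta_X$ steps of $X$. Lemma 1 and induction give $B_X\le\Delta_X$, as in Theorem 1. Another induction shows that all values in $U_X$ survive forward pruning, since an admissible walk uses only rows whose parent values have survived. The first half of the proof of Theorem 3(a) uses only the steps within $F_X$, so it applies to admissible walks. When no variable is binary, it shows that the profile test accepts, with $\min(B_X,3)\le\mu_X$.

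For a certified rank, an admissible walk with $B_X$ steps of $X$ gives

$$\phi_X(o[F_X])-\phi_X(o'[F_X])\ge\gamma_XB_X-\sum_{P\in\mathrm{Pa}(X)}\lambda_{P,X}B_P.$$

Summing over $X$ gives (3).

For (c), observe that the number of steps of a binary variable $P$ in any local walk has the parity of $\delta_P$. In particular, so does $B_P$. Take an admissible walk with $B_X$ steps of $X$, and append pairs of parent steps until every parent $P$ has exactly $B_P$ steps. We call this a *full walk* of $X$.

Fix a direction of change of $X$ that is improving in some row. Consider the least change in $\phi_X$ over improving steps in this direction. For each child $Y$, consider also the least change in $\phi_Y$ over all steps of $X$ in this direction. The families involved meet only in $X$, so one improving flip attains all these minima together. Their sum is therefore at least $\ell_X$.

Now choose a full walk for every variable. The $i$th step of $X$ has the same direction in all the walks containing $X$, and it is improving in the walk of $X$ itself. These steps together contribute at least $\ell_X$ to the changes in the terms $\phi$. Summing over $X$ and $1\le i\le B_X$ gives (3). ∎

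**Proof of Theorem 5.** We begin with binary nets. Let $s_{\max}$ be the largest number of sensitive steps in a parent walk from $o'[\mathrm{Pa}(X)]$ to $o[\mathrm{Pa}(X)]$ that respects the budgets. Such walks exist because $B_P\ge\delta_P$. Every sensitive step reverses the row. By Lemma 1, the budget is $s_{\max}+q_X(o)-q_X(o')$ if this is nonnegative, and the query fails otherwise. We must show that $s^*=s_{\max}$.

For such a parent walk, with counts $c$ and sensitive set $S$, define its *score* as its number of sensitive steps plus $\sum_{P\in S}(B_P-c_P)$. Each $B_P-c_P$ is even. By undoing and repeating one sensitive step of each $P\in S$, we obtain a walk within the budgets whose number of sensitive steps equals the score. The parity condition in step 3 gives the correct endpoint, so $s^*\le s_{\max}$.

Conversely, take a walk attaining $s_{\max}$, and mark one sensitive step for each parent in its set $S$. Repeatedly delete closed subwalks containing no marked step. This preserves $S$ and the endpoints. It does not lower the score, since each deleted sensitive step adds one to some $B_P-c_P$ with $P\in S$.

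At the end, there are at most $j$ marked steps and at most $j+1$ unmarked stretches. Each stretch has at most $2^j-1$ steps. The length is thus less than $T$, and $s^*\ge s_{\max}$.

The endpoint of a walk is determined by $c$ modulo 2. We can therefore compute $M$ by dynamic programming, starting from $M(0,\varnothing)=0$ and extending walks one step at a time. There are $(T+1)^j2^j=2^{O(k^2)}$ entries. Budgets are smaller than $|\Omega|=2^n$, by Theorems 1(c) and 4(b), so the integers involved have $O(n)$ bits.

For general nets, we use two published results.

- For a nondeterministic automaton with $H$ states and $w$ letters, the vectors of letter counts of accepted words form a finite union of sets $\{v_0+\sum_{i=1}^pt_iv_i:t_i\in\mathbb N\}$, each with $p\le w$. This description can be computed in time $2^{O(w^2\log(wH))}$ (Kopczyński and To, 2010; To, 2010, Theorem 4.1).
- Feasibility of an integer linear program with $w$ unknowns can be decided in time $w^{O(w)}$ times a polynomial in its length (Kannan, 1987).

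Form an automaton whose states are the assignments to $F_X$ with each parent $P$ in $U_P$. Its transitions are the steps allowed in a local walk, labelled by the variable that changes. Its initial and final states are $o'[F_X]$ and $o[F_X]$. Here $H\le|N|$ and $w\le k+1$.

For each set in the description, the parents' budgets and a lower bound on the count of $X$ give an integer program with at most $w$ unknowns. Solving these programs decides whether an admissible walk exists, and binary search below $|\Omega|$ finds $B_X$. To decide whether $x\in U_X$, add one bit to the state recording whether $x$ has been visited, and repeat the feasibility test. The total time is $|N|^{O(k^2)}$. ∎

**Proof of Lemma 2.** Add the variables in topological order. For each connected component of the variables added so far, we maintain a possibly empty IFS between the restricted outcomes, in which every variable uses exactly its budget.

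When $X$ is added, its parents lie in different components, since the structure is a polytree. Follow a full walk of $X$. At a step of a parent $P$, run the sequence for its component up to and including the next flip of $P$. At a step of $X$, flip $X$. Finally, run the remainder of each of these components' sequences.

The components do not affect one another, and $X$ has no children yet. Hence all the flips are improving, and we have the required sequence for the new component. At the end, concatenate the sequences of the components. ∎

**Proof of Theorem 6.** We use the covering argument for anonymous networks of Angluin (1980). Suppose that a query passes the budget test, but a sound propagation test labels $X$ with *reject* in round $t$.

For each component of the undirected structure, form its universal cover. This is the tree whose nodes are the walks from a fixed variable that never immediately retrace an edge. Regard a node as a copy of the last variable of its walk, and direct the edges as in $N$. The neighbours of a copy correspond bijectively to those of its original. Give each copy the table, parent order and query values of its original.

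Choose a copy $\tilde X$ of $X$. Take all nodes within distance $t$ of it, add a copy of a variable in $D$, and add all ancestors of these nodes. This set is finite, because degrees are finite and directed paths have fewer than $n$ arcs. It defines a binary polytree $\tilde N$ with a query between distinct outcomes.

Every node of $\tilde N$ has all its parents. By induction in topological order, it receives the same budget as its original. The query on $\tilde N$ therefore passes, and is true by Lemma 2.

On the other hand, for $0\le s\le t$, every node within distance $t-s$ of $\tilde X$ has the same label in round $s$ as its original. This holds for $s=0$ by construction. For $s\ge1$, all neighbours of such a node are present and within distance $t-s+1$, so it follows by induction. Hence $\tilde X$ is labelled *reject*, contradicting soundness. ∎

**Proof of Theorem 7.** Add variables $Y_1,\dots,Y_{n-6}$ to Example 1. Each has parents $X_2$ and $X_6$, and prefers 1 exactly when both are 0. Let $o'$ be zero everywhere. Let $o$ be $110001$ on the original variables and 1 on every $Y_i$. The query fails at $X_6$, as in Example 2. This proves (a), and shows that the query is false.

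For $S\subseteq\{1,\dots,n-6\}$, let $o_S$ be obtained from $o'$ by flipping the $Y_i$ with $i\in S$. We claim that every additive rank $R$ accepts the query from $o_S$ to $o$. Starting from $o_S$, flip the remaining $Y_i$ and then $X_2$, reaching an outcome $z$. These flips are improving, so

$$R(z)-R(o_S)\ge\ell_{X_2}+\sum_{i\notin S}\ell_{Y_i}.$$

Let $\hat z$ and $\hat o$ be $z$ and $o$ with $X_4$ changed to 1. The only families containing $X_4$ are $\{X_2,X_4\}$ and $\{X_3,X_4,X_5\}$, and $z$ and $o$ agree on both. Hence

$$R(o)-R(z)=R(\hat o)-R(\hat z).$$

Flipping $X_3,X_5,X_6,X_1,X_3,X_5$, in that order, gives an IFS from $\hat z$ to $\hat o$. Thus this difference is at least $\ell_{X_1}+\ell_{X_6}$. Adding the two bounds proves the claim.

Forward pruning deletes no value. Both values of $X_1$ and $X_2$ survive, and every other variable can improve in both directions when all its parents' values survive. Suffix fixing never forbids flipping a variable that disagrees with $o$. Since the query is false, the search runs to exhaustion, and induction on $|S|$ shows that it adds all $2^{n-6}$ outcomes $o_S$. ∎

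**Proof of Theorem 8.** Each $G_X(o)$ is obtained by scanning one table, and the bound in Theorem 1(c) also applies to $\rho^*$. The computation therefore takes polynomial time.

Consider a single strict or indifferent flip of a variable $Z$. Nothing in Definition 8 changes for variables other than $Z$ and its descendants. The graph $G_Z$ is also unchanged, and it contains the arc used by the flip.

If this arc stays in $C_Z$, induction shows that every $G_X$, $C_X$ and $h_X$ is unchanged. Otherwise, $h_Z$ and $\rho^*_Z$ rise by at least one. For a descendant $X$, the number $h_X$ falls by at most $n_X-1$, which is offset by the term $(n_X-1)\rho^*_Z$. By induction, none of its other ancestors' coordinates falls. Thus no flip lowers any coordinate. In particular, mutually reachable outcomes have equal vectors.

Conversely, suppose that $\rho^*(o)=\rho^*(o')$. The recursion gives $h_X(o)=h_X(o')$ for every $X$. By induction in topological order, the graphs $G_X$ agree, and hence so do the components $C_X$. Both outcomes therefore lie in $\prod_XC_X$.

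We show that any two points of this product are mutually reachable, by the usual argument for reversible planning (Williams and Nayak, 1997). Assume that this holds for the variables preceding $X$. To move $X$ along an arc of $G_X$ inside $C_X$, first move the earlier variables to an assignment in their product that allows the arc, and then flip $X$. Since $C_X$ is strongly connected, we can bring $X$ to any value in $C_X$ in this way. We then move the earlier variables to their required values. This completes the induction.

Thus the vectors are equal exactly when the outcomes are mutually reachable. In a consistent net, every flip on a closed sequence is indifferent, so mutual reachability is equivalent to $N\vDash o\sim o'$. This proves (b). If $N\vDash o\succ o'$, consistency excludes a sequence from $o$ back to $o'$. The vectors then differ, and no coordinate has fallen, which proves (a). ∎

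## References

Angluin, D. (1980). Local and global properties in networks of processors. In *Proceedings of STOC*.

Bigot, D., Fargier, H., Mengin, J., and Zanuttini, B. (2013). Probabilistic conditional preference networks. In *Proceedings of UAI*.

Boutilier, C., Bacchus, F., and Brafman, R. I. (2001). UCP-networks: A directed graphical representation of conditional utilities. In *Proceedings of UAI*.

Boutilier, C., Brafman, R. I., Domshlak, C., Hoos, H. H., and Poole, D. (2004). CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research*, 21, 135–191.

Brafman, R. I., and Domshlak, C. (2003). Structure and complexity in planning with unary operators. *Journal of Artificial Intelligence Research*, 18, 315–349.

Domshlak, C., Rossi, F., Venable, K. B., and Walsh, T. (2003). Reasoning about soft constraints and conditional preferences: Complexity results and approximation techniques. In *Proceedings of IJCAI*.

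Giménez, O., and Jonsson, A. (2009). The influence of k-dependence on the complexity of planning. In *Proceedings of ICAPS*.

Goldsmith, J., Lang, J., Truszczyński, M., and Wilson, N. (2008). The computational complexity of dominance and consistency in CP-nets. *Journal of Artificial Intelligence Research*, 33, 403–432.

Kannan, R. (1987). Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research*, 12, 415–440.

Kopczyński, E., and To, A. W. (2010). Parikh images of grammars: Complexity and applications. In *Proceedings of LICS*.

Laing, K., Thwaites, P. A., and Gosling, J. P. (2019). Rank pruning for dominance queries in CP-nets. *Journal of Artificial Intelligence Research*, 64, 55–107. Result numbers refer to the preprint, arXiv:1712.08588.

Li, M., Vo, Q. B., and Kowalczyk, R. (2011). Efficient heuristic approach to dominance testing in CP-nets. In *Proceedings of AAMAS*.

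Opatrny, J. (1979). Total ordering problem. *SIAM Journal on Computing*, 8, 111–114.

Pommerening, F., Helmert, M., Röger, G., and Seipp, J. (2015). From non-negative to general operator cost partitioning. In *Proceedings of AAAI*.

To, A. W. (2010). Parikh images of regular languages: Complexity and applications. arXiv:1002.1464.

Williams, B. C., and Nayak, P. P. (1997). A reactive planner for a model-based executive. In *Proceedings of IJCAI*.
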